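# The Cost of Covering Aliasing in Group-Theoretic Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In group-theoretic partial matrix multiplication, input entries are set to zero until a triple of subsets of a group computes a correct product. Bowen, Chen, Orem and van Schaardenburg proved that the best choice of zeros is NP-hard to find for abstract patterns. They left open the case of patterns that come from groups, and proposed a matching heuristic with no guarantee. We show that the problem is NP-hard already in cyclic groups. The heuristic, with weights in the rectangular case, loses at most twice as many multiplications as necessary. Using the vertex cover gap theorem of a recent preprint, we show that any smaller constant factor is NP-hard to achieve, again in cyclic groups. Independently of that preprint, it is NP-hard to distinguish triples in finite groups that prove $\omega<2.74$ from triples that prove no nontrivial bound.

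# 1 Introduction

Strassen's algorithm [17] showed that the exponent $\omega$ of matrix multiplication is less than 3. A long series of improvements followed, and a recent preprint gives $\omega\le 9/4$ [15]. Cohn and Umans [8] proposed bounding $\omega$ by means of subsets $S,T,U$ of a finite group $G$ with the triple product property. Cohn, Kleinberg, Szegedy and Umans [7] obtained $\omega<2.41$ in this way.

Bowen, Chen, Orem and van Schaardenburg [4] extended the method to arbitrary triples. Unwanted terms, called aliasing, are removed by setting input entries to zero, and Schönhage's theorem on partial matrix multiplication [16] is applied to what remains. The resulting bound depends on $f$, the largest number of the $W=|S||T||U|$ scalar multiplications that can be kept.

To use the method one has to compute $f$. In [4] this is shown to be NP-hard when the aliasing is an arbitrary list of constraints. A remark there leaves open whether the lists produced by groups are easier. The same paper gives a heuristic based on bipartite matching, without an approximation guarantee. Later work has treated more general partial products [20] and aliasing that is left in place [18], but we know of none that addresses either question.

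In this paper, we answer both. Groups are given by their multiplication tables, so none of the hardness comes from succinct input.

1. **The matching algorithm has the best possible guarantee.** With suitable weights, it keeps at least $2f-W$ multiplications (Theorem 3.1). For $1/2\le\gamma<1$ and $\varepsilon>0$, it is NP-hard to distinguish
$$f\ge\gamma W\qquad\text{from}\qquad f\le(2\gamma-1+\varepsilon)W,$$
even for three sets of equal size in a cyclic group (Theorem 5.1). This uses the vertex cover gap theorem of the preprint [14], previously known under the Unique Games Conjecture [11].

2. **Group structure helps, but only so far.** For every triple, $f$ can be approximated within a factor $(2W)^{2/3}$ in polynomial time (Theorem 3.2), whereas $W^{1-\varepsilon}$ is NP-hard for abstract patterns. A factor $W^{1/3-\varepsilon}$ remains NP-hard in cyclic groups (Theorem 5.2).

3. **The bound on $\omega$ is itself hard to estimate.** It is NP-hard to distinguish triples that prove $\omega<2.74$ from triples that do not prove $\omega<3$ (Theorem 5.3). Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm succeeds even when 2.74 is replaced by any bound that the triple product property can prove (Theorem 5.4).

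Our reductions use several familiar devices. Graphs are encoded by Sidon sets, as in Babai and Sós [3] and in the hardness of cliques in circulant graphs [6]. Edges are replaced by sparse dispersers, as in [5]. The difficulty particular to aliasing is that the forbidden products must form the set $S^{-1}U$, and the elements of $S$ and $U$ also contribute to the objective. Section 4 gives three ways of dealing with this.

# 2 Aliasing and Its Covers

This section restates the definitions of [4] in terms of the entries that are kept.

## 2.1 Clashes and Patterns

Let $S,T,U$ be nonempty subsets of a finite group $G$, and put $W=|S||T||U|$. The entries of the left factor are indexed by $S\times T$, and those of the right factor by $T\times U$. We call the elements of $S$ *rows* and the elements of $U$ *columns*.

**Definition 2.1.** A left entry $(s,t)$ and a right entry $(t',u)$ *clash* if there are $s'\in S$ and $u'\in U$ such that
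$$s^{-1}t\,t'^{-1}u=s'^{-1}u'\qquad\text{and}\qquad(s,t,u)\ne(s',t',u').\tag{1}$$
A *pattern* is a family of sets $S_t\subseteq S$ and $U_t\subseteq U$, for $t\in T$, such that $(s,t)$ and $(t',u)$ never clash when $s\in S_t$ and $u\in U_{t'}$. Its *value* is $\sum_t|S_t||U_t|$, and its *loss* is $W$ minus its value. The largest value of a pattern is $f=f(S,T,U)$.

The entries outside a pattern form a *cover* of the aliasing set $A$ in the sense of [4], and $f$ is the number written $f(A)$ there.

Call $(s,u)$ *clean* if $s^{-1}u$ has only one representation in $S^{-1}U$. The entries $(s,t)$ and $(t,u)$ clash exactly when $(s,u)$ is not clean. Hence every pair in $S_t\times U_t$ is clean.

**Example 2.2.** In $\mathbb Z_5$, take $S=\{0\}$, $T=\mathbb Z_5$ and $U=\{0,1\}$. The left entry $(0,t)$ clashes with just the right entries $(t-1,0)$ and $(t+1,1)$. If we keep the left entries indexed by $T'\subseteq T$, the best value is the number of edges of the 5-cycle that leave $T'$. Thus $f=4$, while $W=10$.

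The triple has the *triple product property* if there are no clashes, in which case $f=W$. We use the following facts from [8]. The property is preserved by direct products and by cyclic permutations of the three sets. It implies $|S||U|\le|G|$, and in an abelian group it implies $W\le|G|$.

## 2.2 The Bound Proved by a Triple

Put $D_G(w)=\sum_i d_i^w$, where the $d_i$ are the character degrees of $G$. This quantity is multiplicative over direct products, and it equals $|G|$ if $G$ is abelian. Theorem 2.12 of [4] says that $f^{\omega/3}\le D_G(\omega)$.

**Definition 2.3.** For $2\le w\le3$, a triple *proves $\omega<w$* if $f^{w/3}>D_G(w)$.

Since $D_G(w)^{1/w}$ is nonincreasing in $w$, this inequality does imply $\omega<w$, and it persists when $w$ is increased. The constructions of [7], converted to single triples as in Section 7 of that paper, give a triple with the triple product property that proves $\omega<2.42$.

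# 3 Algorithms for Covering Aliasing

We give two polynomial-time algorithms. The first is useful when most multiplications can be kept, and the second when few can.

## 3.1 The Matching Algorithm

A cover is a vertex cover of the bipartite graph of clashes. Give each left entry weight $|U|$ and each right entry weight $|S|$, and find a cover of least weight by a minimum cut computation. When $|S|=|U|$, this is the algorithm of [4, §3.1]. Its analysis parallels the factor two for vertex cover that comes from the bipartite double cover [13].

**Theorem 3.1.** *The matching algorithm finds a pattern of loss at most $2(W-f)$, and hence of value at least $2f-W$.*

*Proof.* For a pattern, put $l_t=|S\setminus S_t|$ and $r_t=|U\setminus U_t|$. The corresponding cover has
$$\text{weight}=\sum_t\bigl(|U|l_t+|S|r_t\bigr),\qquad\text{loss}=\text{weight}-\sum_t l_tr_t.$$
The product $l_tr_t$ is at most each of $|U|l_t$ and $|S|r_t$. Therefore $\text{loss}\le\text{weight}\le2\cdot\text{loss}$. An optimal pattern thus has a cover of weight at most $2(W-f)$. The cover found by the algorithm has no greater weight, and its loss is at most its weight. ∎

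In Example 2.2, zeroing the whole left factor has least weight, so the algorithm may return the value 0.

## 3.2 An Algorithm That Uses the Group

A left entry can be multiplied into $S^{-1}U$ by at most $|S||U|$ group elements. This restriction has no counterpart for abstract patterns.

**Theorem 3.2.** *A pattern of value at least $f/(2W)^{2/3}$ can be found in polynomial time.*

*Proof.* Inverting (1) shows that $S$ and $U$ may be interchanged, so assume $|S|\le|U|$. We construct two patterns and take the better one.

Let $h$ be the maximum degree in the bipartite graph of clean pairs. A largest star in this graph, used with a single $t$, is a pattern of value $h$. In any pattern $|S_t||U_t|\le h^2$, so
$$h^2\ge f/|T|.\tag{2}$$

For the second pattern, let
$$Y_s=\{t^{-1}u: t\in T,\ (s,u)\text{ is clean}\}.$$
Consider the pairs $(t,u)$ with $s\in S_t$ and $u\in U_t$ in an optimal pattern. They give distinct elements of $Y_s$. Indeed, if two of them satisfy $t^{-1}u=t'^{-1}u'$ with $t\ne t'$, then $s^{-1}tt'^{-1}u'=s^{-1}u$ is a clash. Summing over $s$ gives $\sum_s|Y_s|\ge f$.

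Choose $s$ so that $Y=Y_s$ is largest. Then $|Y|\ge f/|S|$. For each $y\in Y$, fix a representation $y=t_y^{-1}u_y$ with $(s,u_y)$ clean. Call $(t,y)$ *bad* if $t\ne t_y$ and $s^{-1}ty\in S^{-1}U$. There are at most $W$ bad pairs.

Given $T'\subseteq T$, keep the left entries $(s,t)$ with $t\in T'$. Keep the right entry $(t_y,u_y)$ if $t_y\in T'$ and no pair $(t,y)$ with $t\in T'$ is bad. This is a pattern, and its value is at least
$$\#\{y:t_y\in T'\}-\#\{\text{bad }(t,y):t,t_y\in T'\}.$$
Include each $t$ in $T'$ independently with probability $\theta=|Y|/(2W)$. The expectation of this difference is at least $\theta|Y|-\theta^2W=|Y|^2/(4W)$. The method of conditional expectations finds a set $T'$ that does at least as well.

If $g$ is the better of the two values, then (2) gives
$$g^3\ge h^2\cdot\frac{f^2}{4|S|^2W}\ge\frac{f^3}{4|S|^2|T|W}\ge\frac{f^3}{4W^2}.\qquad∎$$

# 4 Realizing Graphs through Aliasing

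In this section $\Gamma$ is a graph with $m\ge3$ vertices and independence number $\alpha(\Gamma)$. We construct triples for which $f$ measures $\alpha(\Gamma)$.

The first two constructions label the vertices by integers $0\le\tau_v<8m^2$ whose differences $\tau_v-\tau_{v'}$, for $v\ne v'$, are nonzero and distinct. Following Erdős and Turán [9], one may take $\tau_v=2qv+(v^2\bmod q)$ for $0\le v<m$, where $q$ is a prime between $m$ and $2m$.

## 4.1 Forbidding Arbitrary Products

For $C\subseteq G$, say that a pattern *avoids* $C$ if $s^{-1}tt'^{-1}u\notin C$ whenever $s\in S_t$ and $u\in U_{t'}$, including when $t=t'$. Let $f_C(S,T,U)$ be the largest value of such a pattern. Any constraint of this kind can be imposed by enlarging the group by a constant factor.

**Lemma 4.1.** *In $G\times\mathbb Z_2\times\mathbb Z_3\times\mathbb Z_5$, put*
$$\begin{aligned}
\tilde S&=(S\times\mathbb Z_2\times\{0\}\times\{0\})\ \cup\ (\{1_G\}\times\mathbb Z_2\times\mathbb Z_3\times\{1\}),\\
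\tilde T&=T\times\{(0,0,0)\},\\
\tilde U&=(U\times\{0\}\times\mathbb Z_3\times\{0\})\ \cup\ (C\times\mathbb Z_2\times\mathbb Z_3\times\{1\}).
\end{aligned}$$
*Then $f(\tilde S,\tilde T,\tilde U)=6f_C(S,T,U)$.*

*Proof.* Call a row or column *main* if its last coordinate is 0, and *spare* otherwise.

A pair with a spare row is not clean, because both of its members can be translated by a generator of $\mathbb Z_3$. A pair with a spare column is not clean, by the same argument with $\mathbb Z_2$. Take an optimal pattern, and empty both $\tilde S_t$ and $\tilde U_t$ whenever one of them is empty. The value is unchanged, and only main rows and columns remain.

For $(x,y)\in\mathbb Z_2\times\mathbb Z_3$, put
$$S_t^x=\{s:(s,x,0,0)\in\tilde S_t\},\qquad U_t^y=\{u:(u,0,y,0)\in\tilde U_t\}.$$
These sets form a pattern in $G$, since a clash between them would lift to a clash using the same $x$ and $y$. This pattern avoids $C$, because every element of $C\times\mathbb Z_2\times\mathbb Z_3\times\{0\}$ is $\tilde s^{-1}\tilde u$ for a spare row $\tilde s$ and a spare column $\tilde u$. Summing over the six pairs $(x,y)$ gives the upper bound.

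Conversely, take a pattern in $G$ that avoids $C$, and keep all main lifts of its entries. The product of a kept left entry and a kept right entry has last coordinate 0. If it equals $\tilde s'^{-1}\tilde u'$, then $\tilde s'$ and $\tilde u'$ are both spare or both main. The first case is excluded because the pattern avoids $C$. In the second, the $\mathbb Z_2$ and $\mathbb Z_3$ coordinates must agree with those of the kept entries, and the equation in $G$ has only its trivial solution. So the lift is a pattern, with six times the value. ∎

**Theorem 4.2.** *Let $S_0,T_0,U_0\subseteq G_0$ have the triple product property, and put $W_0=|S_0||T_0||U_0|$. For $k\ge0$, there is a triple in $G_0^k\times\mathbb Z_{30(30m^2+1)}$ with*
$$f=6\,W_0^k\,\alpha(\Gamma).$$
*It can be constructed in time polynomial in the order of the group. For $k=0$, the group is cyclic and $W\le48m^3$.*

*Proof.* Let $N=30m^2+1$. This is coprime to 30, and the differences $\tau_v-\tau_{v'}$ remain nonzero and distinct modulo $N$. In $G_0^k\times\mathbb Z_N$, the sets
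$$S=S_0^k\times\{0\},\qquad T=T_0^k\times\{\tau_v:v\in\Gamma\},\qquad U=U_0^k\times\{0\}$$
have the triple product property. Put
$$C=G_0^k\times\{\tau_v-\tau_{v'}:v\text{ and }v'\text{ are adjacent}\}.$$

In a pattern avoiding $C$, call $v$ *active* if $S_t$ and $U_t$ are both nonempty for some $t$ with last coordinate $\tau_v$. Active vertices are pairwise nonadjacent, and each contributes at most $W_0^k$. Conversely, keeping all entries over an independent set avoids $C$. Hence $f_C=W_0^k\alpha(\Gamma)$, and we apply Lemma 4.1.

When $k=0$, the resulting sets have $|\tilde S|=8$, $|\tilde T|=m$ and $|\tilde U|\le6m^2$. ∎

## 4.2 A Dense Construction in Cyclic Groups

In Theorem 4.2 nearly all columns may be spare, so it says nothing about the factor two in Theorem 3.1. We now make the spare rows and columns a small minority. They can then create only a sparse set of clashes, and we use point–line incidences to make those clashes difficult to avoid. The following estimate is standard; compare [19].

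**Lemma 4.3.** *Let $P$ be a set of points and $L$ a set of nonvertical lines in $\mathbb F_p^2$. If no point of $P$ lies on a line of $L$, then $|P||L|\le p^3$.*

*Proof.* Each point lies on $p$ of the $p^2$ nonvertical lines, and two distinct points lie on at most one. Summing over these lines gives
$$\sum_\ell\Bigl(|P\cap\ell|-\frac{|P|}{p}\Bigr)^2=\sum_\ell|P\cap\ell|^2-|P|^2\le p|P|.$$
Each line of $L$ contributes $|P|^2/p^2$ to the left side. ∎

**Theorem 4.4.** *Given $\Gamma$ and an integer $K\ge2$, one can construct, in time polynomial in $m$ and $K$, an integer $n$ and three $n$-element subsets of the cyclic group of order $(6n+1)^7$ such that*
$$\left|\frac f{n^3}-\frac{\alpha(\Gamma)}m\right|\le\frac3K.$$

*Proof.* Choose a prime $p$ between $K^2m^2$ and $2K^2m^2$, and put
$$r=Km^2p,\qquad a=p^2r=Km^2p^3,\qquad n=(K+1)m^2p^3.$$
Number the points of $\mathbb F_p^2$ by $1\le i\le p^2$ and the nonvertical lines by $1\le\ell\le p^2$. Let $1\le x,y\le r$ and $1\le c\le n/m$.

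We first work in $\mathbb Z^7$. The main rows, the elements of $T$, and the main columns are
$$\begin{aligned}
s(i,x)&=(-i,0,-x,0,0,0,0),\\
t(v,c)&=(0,0,0,0,\tau_v,c,0),\\
u(\ell,y)&=(0,\ell,0,y,0,0,0).
\end{aligned}$$
There are $a$ main rows and $a$ main columns, and $|T|=n$.

The spare rows are the vectors
$$(0,0,-x,-y,0,0,1).$$
The spare columns are the vectors
$$(i,\ell,0,0,\tau_v-\tau_{v'},0,1),$$
where point $i$ lies on line $\ell$ and $(v,v')$ is an ordered pair of adjacent vertices. There are $r^2\le m^2p^3=n-a$ spare rows, and at most $m^2p^3$ spare columns. Bring $|S|$ and $|U|$ up to $n$ by adding rows $(j,0,\dots,0,2)$ and columns $(j,0,\dots,0,3)$ for $j=1,2,\dots$.

All coordinates have absolute value at most $n$. Put $B=6n+1$, and map $z\in\mathbb Z^7$ to $\sum_jz_jB^{j-1}$ modulo $B^7$. A nonzero vector with coordinates of absolute value at most $6n$ has nonzero image, as one sees from its first nonzero coordinate. The map therefore preserves the sizes of the sets and creates no new solutions of (1). So it suffices to compute $f$ in $\mathbb Z^7$.

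*The clashes.* A product of main entries has the form
$$-s(i,x)+t(v,c)-t(v',c')+u(\ell,y)=(i,\ell,x,y,\tau_v-\tau_{v'},c-c',0).$$
If this equals $u'-s'$, the last coordinate shows that $s'$ and $u'$ are both main or both spare. The first case gives only the trivial solution. The second is possible exactly when
$$c=c',\qquad v\text{ is adjacent to }v',\qquad\text{and point }i\text{ lies on line }\ell.\tag{3}$$
Thus (3) describes all clashes between main entries.

*Lower bound.* Keep all main entries over a largest independent set. Since $a^2/n^2\ge1-2/K$, this gives
$$\frac f{n^3}\ge\frac{\alpha(\Gamma)}m\cdot\frac{a^2}{n^2}\ge\frac{\alpha(\Gamma)}m-\frac2K.$$

*Upper bound.* Take any pattern and discard its entries outside the main rows and columns. Its value falls by at most $n(n^2-a^2)\le2n^3/K$.

Fix $c$. Let $P_v$ be the set of points that occur in $S_{t(v,c)}$, and let $L_v$ be the set of lines that occur in $U_{t(v,c)}$. If $v$ and $v'$ are adjacent, then (3) and Lemma 4.3 give
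$$\bigl(|P_v||L_v|\bigr)\bigl(|P_{v'}||L_{v'}|\bigr)=\bigl(|P_v||L_{v'}|\bigr)\bigl(|P_{v'}||L_v|\bigr)\le p^6.$$
Hence the vertices with $|P_v||L_v|>p^3$ form an independent set. Each of them contributes at most $a^2$ to the value. Every other vertex contributes at most $r^2p^3=a^2/p$. Summing over the $n/m$ choices of $c$, we obtain
$$\frac f{n^3}\le\frac{\alpha(\Gamma)}m+\frac1p+\frac2K\le\frac{\alpha(\Gamma)}m+\frac3K.\qquad∎$$

## 4.3 A Construction with Subgroups

The triples above can be improved by deleting their spare elements, which a cover is not allowed to do. For graphs of bounded degree there is a nonabelian construction in which deletion does not help.

**Theorem 4.5.** *Let $\Gamma$ have maximum degree at most $d$, where $d\ge1$, and let $p>m$ be prime. The Heisenberg group of order $p^{2d+1}$ contains abelian subgroups $S,U$ of order $p^d$ and an explicit set $T$ of size $m$ such that*
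$$f(S',T',U')\le p^{2d}\alpha(\Gamma)\qquad\text{for all }S'\subseteq S,\ T'\subseteq T,\ U'\subseteq U.$$
*Equality holds for $(S,T,U)$, and also for a subtriple with the triple product property.*

*Proof.* The group is $\mathbb F_p^d\times\mathbb F_p^d\times\mathbb F_p$, with multiplication
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+x\cdot y').$$
Let $S=\{(x,0,0)\}$ and $U=\{(0,y,0)\}$. Then $S\cap U=\{1\}$, and $SU$ is the zero set of $\nu(x,y,z)=z-x\cdot y$.

We use the usual representation of a bounded-degree graph on the moment curve. Identify the vertices with distinct nonzero elements of $\mathbb F_p$, and put $\mu(X)=(X,X^2,\dots,X^d)$. Define $\beta_v\in\mathbb F_p^d$ and $c_v\in\mathbb F_p$ by
$$Q_v(X)=X^{d-\deg v}(X-v)\prod_{v'\text{ adjacent to }v}(X-v')=X^{d+1}-\beta_v\cdot\mu(X)-c_v.$$
Let $T$ consist of the elements $t_v=(\mu(v),\beta_v,v^{d+1})$. Direct calculation gives
$$\nu(t_vt_{v'}^{-1})=v^{d+1}-v'^{\,d+1}-\beta_v\cdot\bigl(\mu(v)-\mu(v')\bigr)=-Q_v(v').$$
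So for $v\ne v'$, we have $t_vt_{v'}^{-1}\in SU$ exactly when $v$ and $v'$ are adjacent.

Equation (1) implies $tt'^{-1}\in SU$. For an independent set $I$, the triple $(S,\{t_v:v\in I\},U)$ therefore has the triple product property. Its entries also form a pattern for $(S,T,U)$, of value $p^{2d}|I|$.

For the upper bound we adapt the injectivity argument for abelian groups in [8]. Put $a_v=(\mu(v),0,0)\in S$ and $b_v=(0,\beta_v,0)\in U$. For adjacent $v$ and $v'$,
$$t_vt_{v'}^{-1}=a_va_{v'}^{-1}\,b_vb_{v'}^{-1},$$
since both sides lie in $SU$ and have the same first two coordinates.

Given a pattern for $(S',T',U')$, map each $(s,t_v,u)$ with $s\in S_{t_v}$ and $u\in U_{t_v}$ to
$$(a_v^{-1}s,\ b_v^{-1}u)\in S\times U.$$
Two distinct triples with the same image have different vertices. If $(s,t_v,u')$ and $(s',t_{v'},u)$ have the same image and $v,v'$ are adjacent, then
$$s^{-1}t_vt_{v'}^{-1}u=(s^{-1}a_va_{v'}^{-1})(b_vb_{v'}^{-1}u)=s'^{-1}u'.$$
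This is a clash in $(S',T',U')$. Each of the $p^{2d}$ fibers therefore has at most $\alpha(\Gamma)$ elements. ∎

# 5 The Complexity of Covers in Groups

We use the following results. The first four concern graphs on $m$ vertices.

- **(A)** For every $\eta>0$, it is NP-hard to distinguish $\alpha\ge(1/2-\eta)m$ from $\alpha\le\eta m$. This is the main theorem of [14]. Khot and Regev [11] obtained it under the Unique Games Conjecture.
- **(B)** For every $\eta>0$, it is NP-hard to distinguish $\alpha\ge m^{1-\eta}$ from $\alpha\le m^\eta$ [10, 21].
- **(C)** For every constant $K$, there is a $d$ such that approximating $\alpha$ within a factor $K$ is NP-hard in graphs of maximum degree $d$ [1].
- **(D)** Assume the Unique Games Conjecture. For every $\varepsilon>0$, there is a $d$ such that approximating $m-\alpha$ within $2-\varepsilon$ in graphs of maximum degree $d$ is NP-hard under randomized reductions [2].
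- **(E)** Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\eta>0$, no polynomial-time algorithm distinguishes bipartite graphs with $m$ vertices on each side that contain $K_{m^{1-\eta},m^{1-\eta}}$ from those that contain no $K_{m^\eta,m^\eta}$ [12, proof of Theorem 3].

## 5.1 Approximating the Best Cover

**Theorem 5.1.** *Let $1/2\le\gamma<1$ and $0<\varepsilon<1-\gamma$. For three $n$-element subsets of a cyclic group, it is NP-hard, by reduction from (A), to distinguish $f\ge\gamma n^3$ from $f\le(2\gamma-1+\varepsilon)n^3$. In particular, it is NP-hard to approximate the least loss within any constant factor below 2.*

*Proof.* Put $\eta=\varepsilon/7$, and fix a rational $\theta$ with
$$2\gamma-1+4\eta\le\theta\le2\gamma-1+5\eta.$$
Then $0<\theta<1$. Given a graph from (A), take a fixed number of disjoint copies and add isolated vertices so that the added vertices form a fraction $\theta$ of the whole. In the two cases, the independence ratio of the new graph is at least $(1+\theta)/2-\eta$ or at most $\theta+\eta$.

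Apply Theorem 4.4 with $K\ge3/\eta$. In the first case $f/n^3\ge(1+\theta)/2-2\eta\ge\gamma$. In the second, $f/n^3\le\theta+2\eta\le2\gamma-1+\varepsilon$.

The least loss is then at most $(1-\gamma)n^3$ or at least $(2-2\gamma-\varepsilon)n^3$. The ratio of these bounds tends to 2 as $\varepsilon\to0$. ∎

Thus Theorem 3.1 is sharp at every density $\gamma\ge 1/2$. This includes densities close to 1, the range of the example in [4, §4.2].

**Theorem 5.2.** *For every $\varepsilon>0$, it is NP-hard to approximate $f$ in cyclic groups $G$ within a factor $W^{1/3-\varepsilon}$, or within a factor $|G|^{1/2-\varepsilon}$.*

*Proof.* Apply Theorem 4.2 with $k=0$ to a graph from (B). The values of $f$ in the two cases differ by a factor of at least $m^{1-2\eta}$, while $W=O(m^3)$ and $|G|=O(m^2)$. Take $\eta<\varepsilon$. ∎

*Remark*: The reduction in [4, Theorem 5.1] encodes a graph in an inner product of length $m$, with $W=m$ and $f=\alpha$. By (B), abstract patterns are NP-hard to approximate within $W^{1-\varepsilon}$. Theorem 3.2 therefore shows that, unless $\mathrm P=\mathrm{NP}$, patterns from groups admit a strictly smaller exponent.

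## 5.2 Estimating the Bound on $\omega$

The bound on $\omega$ depends only on $\log f$, and the triples of Theorem 5.2 prove no bound at all. The next two theorems show that the difficulty persists for triples that do prove a bound.

**Theorem 5.3.** *Suppose that some triple with the triple product property proves $\omega<w_0$. Let $w_0<w\le3$ and*
$$\frac{6w}{6+w-w_0}<w'<w.$$
*Then it is NP-hard to distinguish triples that prove $\omega<w'$ from triples that do not prove $\omega<w$. In particular, this holds for $w'=2.74$ and $w=3$.*

*Proof.* Let the given triple lie in $G_0$, and let $W_0$ be the product of its sizes. With logarithms to base 2, put
$$\rho(x)=\frac x3\log W_0-\log D_{G_0}(x).$$
This function is concave, and it is positive at $w_0$ and at $w$. The hypothesis on $w'$ implies $w'>w_0$, and it gives
$$\frac{\rho(w')}{\rho(w)}\ge\frac{w'-w_0}{w-w_0}>1-\frac{w'}6.$$
We can therefore choose a rational $\kappa$ slightly below $2/\rho(w)$, and then a small $\eta>0$, so that
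$$\kappa\rho(w)+\frac{\eta w}3<2<\kappa\rho(w')+\frac{(1-\eta)w'}3.\tag{4}$$

Apply Theorem 4.2 to a graph $\Gamma$ from (B), with $k=\kappa\log m+O(1)$. The resulting group $G$ has order polynomial in $m$. For $x\in\{w,w'\}$,
$$\log\frac{f^{x/3}}{D_G(x)}=\bigl(\kappa\rho(x)-2\bigr)\log m+\frac x3\log\alpha(\Gamma)+O(1).$$
Let $m$ be large. By (4), this is positive at $x=w'$ if $\alpha(\Gamma)\ge m^{1-\eta}$, and negative at $x=w$ if $\alpha(\Gamma)\le m^\eta$.

For the last assertion, take $w_0=2.42$ and note that $18/6.58<2.74$. ∎

Under a stronger assumption, the gap covers every bound that the triple product property can prove.

**Theorem 5.4.** *Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that some triple with the triple product property proves $\omega<w_0$. Then no polynomial-time algorithm distinguishes triples that prove $\omega<w_0$ from triples that do not prove $\omega<3$.*

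*Proof.* Replace the given triple by the direct product of its three cyclic permutations. We obtain sets $S_0,T_0,U_0\subseteq G_0$ of a common size $q$, with the triple product property, such that $q^{w_0}>D_{G_0}(w_0)$.

The group $G_0$ is not abelian, since otherwise $q^{w_0}\le q^3\le|G_0|=D_{G_0}(w_0)$. Hence $q^2\le|G_0|<D_{G_0}(3)$. Choose $\eta>0$ with
$$q^{(3-2\eta)w_0/3}>D_{G_0}(w_0)\qquad\text{and}\qquad q^{2+\eta}<D_{G_0}(3).\tag{5}$$

Given a bipartite graph from (E), let $k$ be least with $q^k\ge m$. Add isolated vertices, and identify the two sides with $S=S_0^k$ and $U=U_0^k$. Put $T=T_0^k$ and
$$C=\{s^{-1}u:(s,u)\text{ is not an edge}\}.$$
By the triple product property, a family $(S_t,U_t)$ is a pattern avoiding $C$ exactly when every $S_t\times U_t$ consists of edges. So $f_C=q^ke$, where $e$ is the largest number of edges in a complete bipartite subgraph.

Lemma 4.1 now gives a triple in $G=G_0^k\times\mathbb Z_{30}$ with
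$$f=6q^ke,\qquad D_G(x)=30\,D_{G_0}(x)^k.$$
The order of $G$ is polynomial in $m$. In the first case of (E), $f=\Omega(q^{(3-2\eta)k})$. In the second, $e=O(m^{1+\eta})$, so $f=O(q^{(2+\eta)k})$. By (5), for large $k$ the triple proves $\omega<w_0$ in the first case and does not prove $\omega<3$ in the second. ∎

## 5.3 Allowing Elements to Be Deleted

**Theorem 5.5.** *Consider triples in Heisenberg groups in which $S$ and $U$ are abelian subgroups. Let $F$ be any one of the following:*

- *$f(S,T,U)$;*
- *the largest value of $f$ over all subtriples;*
- *the largest $|S'||T'||U'|$ over subtriples with the triple product property.*

*It is NP-hard to approximate $F$ within any constant factor. Assuming the Unique Games Conjecture, approximating $W-F$ within any constant factor below 2 is NP-hard under randomized reductions.*

*Proof.* Use Theorem 4.5 with a prime $m<p\le2m$. For fixed $d$, the group has order polynomial in $m$. All three quantities equal $p^{2d}\alpha(\Gamma)$, and $W-F=p^{2d}(m-\alpha(\Gamma))$. Now apply (C) and (D). ∎

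# 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, no use of group theory can find the best cover in polynomial time, even in cyclic groups. Nor can it decide whether a triple proves a nontrivial bound on $\omega$. Given the vertex cover theorem of [14], the matching heuristic of [4], with weights in the rectangular case, already has the best constant approximation ratio for the loss.

These are worst-case statements. They do not rule out good covers for special families, and they give no new bound on $\omega$. We have not determined the best exponent for approximating $f$ as a power of $W$; Theorems 3.2 and 5.2 place it between $1/3$ and $2/3$. We also do not know whether Theorem 5.1 remains true in cyclic groups when elements of $S$ and $U$ may be deleted.

# References

[1] N. Alon, U. Feige, A. Wigderson and D. Zuckerman. Derandomized graph products. *Computational Complexity* 5 (1995).

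[2] P. Austrin, S. Khot and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing* 7 (2011).

[3] L. Babai and V. T. Sós. Sidon sets in groups and induced subgraphs of Cayley graphs. *European Journal of Combinatorics* 6 (1985).

[4] R. S. Bowen, B. Chen, H. Orem and M. van Schaardenburg. Group-theoretic partial matrix multiplication. arXiv:0902.2407.

[5] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. *FOCS* 2013.

[6] B. Codenotti, I. Gerace and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications* 285 (1998).

[7] H. Cohn, R. Kleinberg, B. Szegedy and C. Umans. Group-theoretic algorithms for matrix multiplication. *FOCS* 2005.

[8] H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. *FOCS* 2003.

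[9] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16 (1941).

[10] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica* 182 (1999).

[11] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences* 74 (2008).

[12] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

[13] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming* 8 (1975).

[14] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, 2026, github.com/openai/math.

[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026, github.com/openai/math.

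[16] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing* 10 (1981).

[17] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13 (1969).

[18] Y. Uffenheimer and O. Weinstein. (Approximate) matrix multiplication via convolutions. arXiv:2510.22193.

[19] L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European Journal of Combinatorics* 32 (2011).

[20] P. Vrana. Partial and weighted matrix multiplication. arXiv:2408.15728.

[21] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3 (2007).
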